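# Diversifying Exposure Without Knowing the Users' Leanings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A social-media platform can counter filter bubbles by recommending a few articles to a few users and letting the articles spread. Matakos, Aslay, Galbrun and Gionis formalized this task with a diversity score that depends on the leaning of every user. We ask how much of this sensitive information is needed when the network, the articles and the propagation probabilities are given.

We give a polynomial-time algorithm that reads no user leaning and obtains, in expectation, $1-1/e-\epsilon$ of the optimal score, whatever the leanings are. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, full knowledge does not improve this constant. Setting computation aside, we then determine the worst-case value of partial knowledge. If each leaning is confined to an interval of log-odds width $\Delta$, the best randomized ratio is exactly $(3+e^{-\Delta})/4$. With unreliable estimates, the optimal trade-off is $1-\lambda^2$ when they are right against $1-(1-\lambda)^2$ when they are wrong, for $0\le\lambda\le1/2$. With deterministic one-round questionnaires, $\log_2\log n+\log_2(1/\epsilon)\pm O(1)$ bits from each of the $n$ users are necessary and sufficient for ratio $1-\epsilon$, when $n^{-1/5}\le\epsilon\le2^{-9}$. Finally, suppose that only the increase in score counts and that article leanings can be chosen without affecting propagation. The best ratio without user leanings is then $1/4$, and it is approached in polynomial time.

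## 1 Introduction

Filter bubbles are commonly blamed on personalization: a platform learns what its users believe and shows them more of it. Algorithmic remedies often rely on the same knowledge. To show people what they are missing, the platform first estimates where they stand. Such estimates are sensitive, and they can be wrong.

Matakos et al. [1] study a remedy of this kind. Users and articles have leanings on a spectrum. The platform recommends articles to selected users, and each article spreads through the network. A user scores well if the leanings she sees, together with her own, leave no large gap in the spectrum. Their algorithm, TDEM, takes all leanings as input and returns a $(1/2-\epsilon)$-approximation of the best total score.

In this paper we ask: *how much does the platform need to know about its users' leanings?* The leanings clearly matter. An article adds nothing for a reader who already holds its position, so optimizing for wrong estimates can forfeit almost the whole score. Nevertheless, little is lost by ignoring the leanings in the right way. In particular:

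- We give a randomized algorithm that never reads a user leaning and has expected ratio $1-1/e-\epsilon$ for all leanings simultaneously. This matches the best constant attainable in polynomial time with full knowledge, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4).
- With unlimited computation, we find the exact worst-case ratio for leanings known up to a given precision (Theorem 1). We also find the exact trade-off between using estimates and insuring against them (Theorem 2). Both follow from one lemma: randomization squares the error of a forecast.
- We determine, up to a constant factor, how many answers a deterministic one-round questionnaire must offer to permit ratio $1-\epsilon$, for $n^{-1/5}\le\epsilon\le2^{-9}$. The number is $\Theta(\epsilon^{-1}\log n)$, even if the question is tailored to each user (Theorem 3).
- For the increase in score, no constant ratio is possible without user leanings if the article pool is arbitrary. If article leanings can be chosen without affecting propagation, the optimal ratio is $1/4$, and the two leanings $\pm1/2$ suffice (Theorem 5).

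As in [1], the propagation probabilities are part of the input throughout. We study the information needed in addition to them.

## 2 Related work

**Diversifying exposure.** Garimella et al. [2] and Becker et al. [3] balance exposure to a fixed number of campaigns. In the score of [1], the value of an article also depends on its reader's position on a continuous scale. To our knowledge, the cost of not knowing that position has not been studied.

**Influence and coverage maximization.** Influence maximization [4] is a special case of the problem in [1], and it inherits the $1-1/e$ hardness threshold of maximum coverage [5]. For a known objective, this ratio is attainable under a matroid constraint [7], also by scalable methods [8, 9]. Our algorithm samples the reverse co-exposure sets of [1], which extend reverse-reachable sets [6]. Its other ingredients are the concave Poisson relaxation of coverage [10], pairwise rounding [11, 12] and multiplicative weights [13]. Stochastic ascent on a concave coverage relaxation appears in [8]. What we add is a guarantee for objectives that the algorithm cannot evaluate.

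**Decisions under missing information.** The closest work is that of Dütting et al. [14] on *addition-robust* solutions, which must remain good after an unknown set is added. For coverage functions they obtain the tight randomized ratio $3/4$, against $1/2$ for deterministic algorithms. Their polynomial-time ratio is $0.51$, for general monotone submodular functions under a cardinality constraint. Earlier, Braverman, Mao and Weinberg [15] obtained $3/4$ for two-player auctions by maximizing a quadratic potential.

Once the score is written as a coverage function, the endpoint $\Delta=\infty$ of Theorem 1 is essentially a case of these results, and we do not claim it as new. Lemma 4 extends the quadratic potential of [15] to arbitrary forecasts. Theorem 4 uses sampled coverage structure to reach the optimal polynomial-time constant.

Robust influence maximization [16] competes with the best robust solution, whereas we compete with the fully informed optimum. Differentially private algorithms [17] reach $1-1/e-\epsilon$ with an additive loss that grows with the budget. They protect a user's entire valuation. We omit only her leaning, and have no additive loss. The form of Theorem 2 follows the literature on algorithms with predictions [18].

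## 3 Problem definition

**Notation.** We use the model of [1]. There is a directed graph $G=(V,E)$ with $n$ users and a set $H$ of $h$ items. Item $i$ crosses edge $(u,v)$ with probability $p^i_{uv}$. We replace each leaning $\ell\in[-1,1]$ by its *position* $(1+\ell)/2\in[0,1]$. Item $i$ has position $s_i$, and user $v$ has position $t_v$. The vector $t$ is the *profile*.

**Assignments and cascades.** Let $\mathcal E=V\times H$ and $\mathcal E_u=\{u\}\times H$. An *assignment* is a set $A\subseteq\mathcal E$ with $|A|\le k$ and $|A\cap\mathcal E_u|\le k_u$ for all $u$. The budget $k\le nh$ and the attention bounds $k_u$ are positive integers.

A *possible world* $g$ keeps each edge for each item independently, with the given probability. User $v$ is exposed to $i$ if, for some $(u,i)\in A$, there is a path from $u$ to $v$, possibly empty, of edges kept for $i$. Let $I_v^g(A)$ be the set of these items.

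**Quantifying diversity.** A finite set $X\subseteq[0,1]$ cuts $[0,1]$ into pieces. Let $f(X)$ be one minus the sum of their squared lengths. The expected score of [1] is
$$F_t(A)=\mathbb E_g\sum_{v\in V}f\big(\{t_v\}\cup\{s_i:i\in I^g_v(A)\}\big).$$
We write $\mathrm{OPT}_t=\max_AF_t(A)$. A *lottery* $\pi$ is a distribution over assignments, and $F_t(\pi)$ is its expected score.

**Assumptions.** The platform knows everything except $t$. The probabilities may have been shaped by the true leanings, but we assume no formula linking the two. The profile does not depend on the outcome of the lottery.

**Problem 1 (Diversity maximization with hidden leanings).** *Given a set $\mathcal T$ of candidate profiles, find a lottery $\pi$ with the largest ratio $c$ such that $F_t(\pi)\ge c\,\mathrm{OPT}_t$ for all $t\in\mathcal T$.*

An algorithm is *blind* if it receives no information about $t$, so that $\mathcal T=[0,1]^V$.

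## 4 Theoretical analysis

### 4.1 Possible worlds and probes

Let $J$ be the closed interval between two independent uniform points of $[0,1]$. Our starting point is Simpson's reading of a sum of squares as a collision probability [19].

**Lemma 1.** *For every finite $X\subseteq[0,1]$, we have $f(X)=\Pr[J\cap X\ne\emptyset]$.*

*Proof.* Up to a null event, $J$ misses $X$ exactly when both points fall in the same piece. The probability of this is the sum of the squared lengths. ∎

In particular, $\phi(s):=f(\{s\})=2s(1-s)\le1/2$.

A *probe* is a triple $(v,g,J)$ with independent components, where $v$ is uniform in $V$. Its *probe set* is
$$R=\{(u,i): s_i\in J\text{ and }u\text{ reaches }v\text{ in }g\text{ by edges kept for }i\}.$$
This is a reverse co-exposure set restricted to the items in $J$. It does not depend on the profile.

Given $t$, fix an optimal assignment $O$. For a lottery $\pi$, define three functions of the probe:
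$$b=\mathbf 1[t_v\in J],\qquad o=\mathbf 1[O\cap R\ne\emptyset],\qquad x=\Pr_{A\sim\pi}[A\cap R\ne\emptyset].$$
By Lemma 1,
$$F_t(\pi)=n\,\mathbb E[b+(1-b)x],\qquad \mathrm{OPT}_t=n\,\mathbb E[\max(b,o)].\tag{1}$$

Let $\sigma=\max_i\phi(s_i)$, and let $C$ be the event that $J$ contains some $s_i$. If $\sigma=0$, all assignments are optimal, so we assume $\sigma>0$.

**Lemma 2.** *We have $\Pr[C]\le2\sigma$, and $\mathrm{OPT}_t\ge\sigma\min(k,n)$ for every $t$.*

*Proof.* Write $\sigma=\phi(\alpha)$ with $\alpha\le1/2$. No item lies in $(\alpha,1-\alpha)$, so $\Pr[C]\le1-(1-2\alpha)^2=2\sigma$. For the second claim, give an item attaining $\sigma$ to $\min(k,n)$ users. ∎

Precision turns out to be naturally measured in log-odds. Define the *width* of an interval $[\alpha,\beta]\subseteq[0,1]$ as
$$\ln\frac{\beta(1-\alpha)}{\alpha(1-\beta)}.$$
A single point has width $0$. Any other interval containing $0$ or $1$ has width $\infty$.

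**Lemma 3.** *Let $\Delta\in[0,\infty]$ and $\rho=e^{-\Delta}$.*

*(i) If $U$ has width at most $\Delta$, then $\Pr[U\subseteq J]\ge\rho\Pr[U\cap J\ne\emptyset]$.*

*(ii) Suppose each $t_v$ lies in an interval $U_v$ of width at most $\Delta$. Let $M$ be the event that the probe's $J$ meets $U_v$ without containing it. Then $n\,\mathbb E[\mathbf 1_M\max(b,o)]\le(1-\rho)\mathrm{OPT}_t$.*

*Proof.* Part (i) is immediate if $U$ has width $0$ or $\infty$. Otherwise, $J$ contains $U=[\alpha,\beta]$ with probability $2\alpha(1-\beta)$. It meets $U$ only if one of the two points is at most $\beta$ and the other is at least $\alpha$. This has probability at most $2\beta(1-\alpha)$.

For (ii), let $S$ be the event $U_v\subseteq J$, and let $q=\mathbb E[\mathbf 1_M\max(b,o)]$. By (i), $(1-\rho)\Pr[S]\ge\rho\Pr[M]\ge\rho q$. Since $b=1$ on $S$,
$$(1-\rho)\mathrm{OPT}_t/n\ge(1-\rho)(\Pr[S]+q)\ge q.\qquad∎$$

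### 4.2 Acting on a forecast

The score of a lottery depends on the profile only through the bit $b$. A *forecast* is a measurable function $\theta$ of the probe with values in $[0,1]$, which we view as a guess for $b$. Put $\chi=\max(b,o)\mathbf 1[R\ne\emptyset]$.

**Lemma 4.** *For every forecast $\theta$ there are an assignment $A$ and a lottery $\pi$ such that, for all profiles $t$,*
$$\mathrm{OPT}_t-F_t(A)\le n\,\mathbb E[|b-\theta|\,\chi],\qquad \mathrm{OPT}_t-F_t(\pi)\le n\,\mathbb E[(b-\theta)^2\chi].$$

*Proof.* By (1), the loss of any lottery is $n\,\mathbb E[(1-b)(o-x)]$. If $R=\emptyset$, then $o=x=0$, so these probes contribute nothing below.

Let $A$ maximize $\mathbb E[(1-\theta)x]$ over assignments. Then $\mathbb E[(1-\theta)(o-x)]\le0$, so the loss is at most $n\,\mathbb E[(\theta-b)(o-x)]$. The integrand is at most $|b-\theta|$, and it is nonpositive when $b=o=0$.

For the lottery, let
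$$\psi(\xi)=\min\{1,\max\{0,\,2(1-\theta)-\xi\}\},$$
and let $\pi$ maximize $\mathbb E\int_0^x\psi(\xi)\,d\xi$. A maximizer exists by compactness and does not depend on $t$. Moving probability from $\pi$ toward $O$ cannot increase this potential, so $\mathbb E[\psi(x)(o-x)]\le0$. Hence the loss is at most
$$n\,\mathbb E\big[(1-b-\psi(x))(o-x)\big].$$
We bound the integrand in three cases, using $\xi(2c-\xi)\le c^2$.

- If $b=1$, it is at most $x\psi(x)\le(1-\theta)^2$.
- If $b=0$ and $o=1$, it equals $(1-x)(1-\psi(x))$. This is at most $\theta^2$, because $1-\psi(x)\le\max\{0,2\theta-(1-x)\}$.
- If $b=o=0$, it equals $-x(1-\psi(x))\le0$. ∎

We first apply the lemma to information that is correct but imprecise.

**Theorem 1.** *Suppose each $t_v$ is known to lie in a given interval $U_v$ of width at most $\Delta\in[0,\infty]$. Then some assignment has ratio $(1+e^{-\Delta})/2$, and some lottery has ratio $(3+e^{-\Delta})/4$. For every $\Delta$, both constants are best possible in the worst case.*

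*Proof.* Take $\theta=1$ if $J$ contains $U_v$, $\theta=0$ if it misses $U_v$, and $\theta=1/2$ otherwise. Then $|b-\theta|=\frac12\mathbf 1_M$, and Lemmas 3 and 4 give both ratios.

For tightness, take two isolated users, one item at $s\in(0,1/2]$, and $k=1$. Both users have the interval $[s',s]$, where $s'/(1-s')=e^{-\Delta}s/(1-s)$. One user is at $s'$ and the other at $s$. Giving the item to the user at $s'$ scores at least $2\phi(s)$. Every other assignment scores $\phi(s)+\phi(s')$.

Let $\rho'=\phi(s')/\phi(s)$, and place at $s'$ a user who is least likely to receive the item. An assignment then has ratio at most $(1+\rho')/2$. A lottery has ratio at most $\frac12+\frac12\cdot\frac{1+\rho'}2$. Finally, $\rho'\to e^{-\Delta}$ as $s\to0$. ∎

Next, suppose the platform holds an estimated profile $\hat t$ with no promise of accuracy. The *error* of $\hat t$ is the largest width, over users $v$, of the interval between $\hat t_v$ and $t_v$.

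**Theorem 2.** *For every $\hat t$ and $\lambda\in[0,1/2]$ there is one lottery $\pi$ such that, for every profile $t$,*
$$F_t(\pi)\ge\Big(1-e^{-\Delta}\lambda^2-(1-e^{-\Delta})(1-\lambda)^2\Big)\mathrm{OPT}_t,$$
*where $\Delta$ is the error of $\hat t$. In particular, the ratio is at least $1-\lambda^2$ when $t=\hat t$, and at least $1-(1-\lambda)^2$ always. No rule that achieves the first constant on all instances guarantees more than the second.*

*Proof.* Take $\theta=1-\lambda$ if $\hat t_v\in J$, and $\theta=\lambda$ otherwise. For the analysis, let $U_v$ be the interval between $\hat t_v$ and $t_v$. Then $|b-\theta|=\lambda$ outside $M$, and $|b-\theta|\le1-\lambda$ on $M$. By Lemmas 3 and 4, the loss is at most
$$\lambda^2\,\mathrm{OPT}_t+\big((1-\lambda)^2-\lambda^2\big)(1-e^{-\Delta})\,\mathrm{OPT}_t,$$
which gives the stated bound.

For tightness, fix a rational $\alpha\in(0,1)$. Take two disjoint out-stars with $\alpha n$ and $(1-\alpha)n$ users and all probabilities equal to one. There is one item, at $1/2$, and $k=1$. The estimate puts the first star at $0$ and the second at $1/2$. The alternative profile swaps these positions. Both profiles have optimum $n/2$.

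Suppose a lottery seeds the second star with probability $p$. Its relative loss is at least $p\alpha$ under the estimate and at least $(1-p)(1-\alpha)$ under the alternative. If $p\alpha\le\lambda^2$, the latter is at least $(1-\lambda^2/\alpha)(1-\alpha)$. This tends to $(1-\lambda)^2$ as $\alpha\downarrow\lambda$. ∎

Thus full trust in the estimates guarantees no positive constant. Giving up 9% when they are right secures 51% however wrong they are.

### 4.3 Determining the questionnaire size

Suppose now that the platform may put one question to each user. A *questionnaire with $m$ answers* consists of deterministic maps $Q_v:[0,1]\to\{1,\dots,m\}$, which may depend on the whole input except $t$. The platform sees the answers $Q_v(t_v)$ and applies a *rule* that selects a lottery.

A common finite scale fixed in advance for all instances is useless in the worst case. One of its answer classes contains positive positions arbitrarily close to $0$, so the two-user example of Theorem 1 limits the ratio to $3/4$. The next theorem shows how fast the number of answers must grow.

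**Theorem 3.** *(i) For every instance and every $\epsilon\in(0,1)$, some questionnaire with $O(\epsilon^{-1}\log(2n/\epsilon))$ answers and some deterministic rule have ratio $1-\epsilon$.*

*(ii) Whenever $n^{-1/5}\le\epsilon\le2^{-9}$, there is an instance with $n$ users on which ratio $1-\epsilon$ requires $\Omega(\epsilon^{-1}\log n)$ answers, even with a randomized rule.*

*Proof of (i).* Let $\delta=\epsilon/4$. One answer, *low*, covers the positions $s$ with $\phi(s)\le\delta\sigma/n$. Another, *high*, covers those with $\phi(s)\ge\sigma/\delta$.

If $\zeta=\ln(s/(1-s))$, then $1/\phi(s)=1+\cosh\zeta$, so $|\zeta|$ is within $\ln2$ of $\ln(1/\phi(s))$. The remaining positions therefore lie in two intervals, each of width at most $\ln(4n/\delta^2)$. Cut these into pieces of width at most $\delta$, with one answer per piece.

The rule picks any profile $t'$ consistent with the answers and uses the assignment of Lemma 4 for $\theta=\mathbf 1[t'_v\in J]$. Its loss is at most
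$$\sum_v\Pr[C\text{ holds and }J\text{ contains exactly one of }t_v,t'_v].$$
A low user contributes at most $2\delta\sigma/n$. A high user contributes at most $\Pr[C]\le2\sigma\le2\delta\phi(t_v)$. By Lemma 3(i), any other user contributes at most $(e^\delta-1)\phi(t_v)\le2\delta\phi(t_v)$. Since $\sum_v\phi(t_v)=F_t(\emptyset)$, the loss is at most $2\delta(\sigma+F_t(\emptyset))\le\epsilon\,\mathrm{OPT}_t$. ∎

Part (ii) needs a longer construction, which is given in the Appendix.

## 5 Scalable approximation algorithms

The solutions of Section 4 are defined by optimizing over all assignments. We now give efficient blind algorithms.

### 5.1 Streaming reverse co-exposure sets

Algorithm 1 keeps a weight $w_a$ for each pair $a\in\mathcal E$, and we write $w(X)=\sum_{a\in X}w_a$. It draws sets from a distribution $\mathcal D$ on subsets of $\mathcal E$ and discards each set after one update. Given $\epsilon\in(0,1)$, put
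$$\eta=\frac\epsilon2,\qquad \Lambda=1+k\ln(nh),\qquad T=\left\lceil\frac{8n\Lambda}{\epsilon^2\min(k,n)}\right\rceil .$$

> **Algorithm 1:** Stream$(\mathcal D,\epsilon)$
>
> 1. Set every $w_a$ to $1/(nh)$. Draw $\tau$ uniformly from $\{1,\dots,T\}$.
> 2. Repeat $\tau-1$ times:
>    - (a) Draw $R\sim\mathcal D$ and set $y=w(R)$.
>    - (b) Multiply $w_a$ by $\exp(\eta e^{-y})$ for each $a\in R$.
>    - (c) For each $u$ with $w(\mathcal E_u)>k_u$, scale the weights in $\mathcal E_u$ to total $k_u$.
>    - (d) If $w(\mathcal E)>k$, scale all weights to total $k$.
> 3. Return Round$(w)$.

The last step is standard pairwise rounding [11, 12]. We include the argument for completeness.

**Lemma 5.** *Given $w\ge0$ with $w(\mathcal E)\le k$ and $w(\mathcal E_u)\le k_u$ for all $u$, one can draw in $O(nh)$ operations an assignment $A=\mathrm{Round}(w)$ such that $\Pr[A\cap X=\emptyset]\le e^{-w(X)}$ for every $X\subseteq\mathcal E$.*

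*Proof.* Start from $\bar w_a=\min(w_a,1)$. A move takes two fractional coordinates and shifts mass between them until one becomes integral. The direction is random, with probabilities that preserve expectations. Make moves within each user first, then across users. If one fractional coordinate remains, round it up with probability equal to its value.

After the first stage, user $u$ has at most $k_u$ nonzero coordinates, and zeros stay zero. The final total is at most $\lceil w(\mathcal E)\rceil\le k$, so the result is an assignment.

The product $\prod_{a\in X}(1-\bar w_a)$ is concave along every move and linear in the last step. Its expectation therefore never increases. It starts at no more than $e^{-w(X)}$ and ends as $\mathbf 1[A\cap X=\emptyset]$. ∎

**Lemma 6.** *Let $w$ be the vector passed to Round, let $R\sim\mathcal D$ be independent of it, and let $y=w(R)$. For every fixed assignment $O$,*
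$$\mathbb E\big[e^{-y}(|O\cap R|-y)\big]\le\eta\,\mathbb E[1-e^{-y}]+\frac{\Lambda}{\eta T}.$$

*Proof.* Consider $D=w(\mathcal E)-\sum_{a\in O}(1+\ln w_a)$. It is nonnegative, and initially $D\le\Lambda$.

Suppose a block of total weight $\beta$ is scaled down to its bound $\kappa<\beta$. The block contains at most $\kappa$ pairs of $O$, so $D$ changes by at most $\kappa-\beta+\kappa\ln(\beta/\kappa)\le0$. Thus steps (c) and (d) do not increase $D$.

Step (b) changes $D$ by
$$y\big(\exp(\eta e^{-y})-1\big)-\eta e^{-y}|O\cap R|\le-\eta e^{-y}(|O\cap R|-y)+\eta^2(1-e^{-y}).$$
Here we used $e^\xi-1\le\xi+\xi^2$ on $[0,1]$, and $ye^{-2y}\le1-e^{-y}$.

Imagine running the loop $T$ times. Sum these inequalities, take expectations and divide by $\eta T$. The claim follows because $w$ is the vector just before a uniformly random one of these $T$ iterations. ∎

### 5.2 Blind diversity exposure maximization

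**Theorem 4.** *Let $\mathcal D$ be the distribution of the probe set conditioned on $C$. Then Algorithm 1 is blind, and its output $A$ satisfies*
$$\mathbb E[F_t(A)]\ge(1-1/e-\epsilon)\,\mathrm{OPT}_t\qquad\text{for every }t\in[0,1]^V.$$
*It draws $O(\epsilon^{-2}\max(n,k)\log(2nh))$ sets. Apart from generating them, it stores $O(nh)$ numbers and performs $O(nh+\sum_R(1+|R|))$ operations, counting an exponential as one operation. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm attains a constant above $1-1/e$, even when given $t$.*

*Proof.* Fix $t$ and its optimum $O$. Take an unconditioned probe independent of $w$, and let $y=w(R)$. Put
$$Y=b+(1-b)(1-e^{-y}).$$
By (1) and Lemma 5, $n\,\mathbb E[Y]\le\mathbb E[F_t(A)]\le\mathrm{OPT}_t$. We claim that, for every probe,
$$Y+e^{-y}(|O\cap R|-y)\ge(1-1/e)\max(b,o).\tag{2}$$
If $b=o=0$, the left side is $1-(1+y)e^{-y}\ge0$. If $b=1$ or $o=1$, it is at least $1-ye^{-y}\ge1-1/e$. The second term on the left does not involve $b$, which is why a blind algorithm can control it.

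Outside $C$ we have $R=\emptyset$, and both integrands in Lemma 6 vanish. Lemmas 2 and 6 and the bound $1-e^{-y}\le Y$ give
$$n\,\mathbb E\big[e^{-y}(|O\cap R|-y)\big]\le\eta n\,\mathbb E[Y]+\frac{2\sigma n\Lambda}{\eta T}\le\frac\epsilon2\mathrm{OPT}_t+\frac\epsilon2\sigma\min(k,n)\le\epsilon\,\mathrm{OPT}_t.$$
Taking expectations in (2) proves the ratio.

To sample from $\mathcal D$, sort the items and put $s_0=0$. Choose the first item $i$ in $J$ with probability proportional to $(s_i-s_{i-1})(1-s_i)$, and choose the right endpoint uniformly in $[s_i,1]$. Then run a reverse search from a uniform user for each item in $J$.

Store $w$ using one global multiplier and one multiplier per user, together with the block sums. Only users occurring in $R$ can need step (c), so an iteration takes $O(1+|R|)$ operations.

Finally, take one item at $1/2$ and all users at $0$. The score is then half the influence spread, which is NP-hard to approximate within any constant above $1-1/e$ [4, 5]. ∎

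The guarantee has to be in expectation. In the two-user example with $s'=0$, every blind algorithm scores only half the optimum with probability at least $1/2$ on one of the two profiles.

### 5.3 Counting only the gain

The score includes the diversity that users have before any recommendation. A stricter objective is the *gain* $F_t(A)-F_t(\emptyset)$.

For an arbitrary pool of items, no blind algorithm has a constant ratio for the gain. Take $n$ isolated users, one item at $1/2$, and $k=1$. Put the user least likely to be chosen at $0$ and all others at $1/2$. The ratio is at most $1/n$.

We therefore consider *commissioned items*. The probabilities $p^i_{uv}$ are fixed and arbitrary, but the platform chooses the positions $s_i$ as well as the assignment. Let $\Gamma^*_t$ be the largest gain attainable when both are chosen with knowledge of $t$.

**Lemma 7.** *For a user $v$, let $z=\max\{0,\frac14-\min(t_v,1-t_v)\}\in[0,\frac14]$.*

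*(i) Any $d$ items give her a gain of at most $(\frac58+\frac32z)(1-2^{-d})$.*

*(ii) Suppose each item she sees is placed at $1/4$ or $3/4$ by an independent fair coin. Her expected gain is at least $(\frac14+z)$ times the probability that she sees an item at $1/4$.*

*Proof.* By symmetry, assume $t_v\le1/2$.

(i) Each of her two initial gaps is cut into at most $d+1$ pieces. By Cauchy–Schwarz, her gain is at most $(t_v^2+(1-t_v)^2)\frac d{d+1}$, and $\frac d{d+1}\le1-2^{-d}$. The first factor is at most $\frac58$ if $t_v\ge\frac14$. Otherwise it equals $\frac58+z+2z^2\le\frac58+\frac32z$.

(ii) Let $\gamma$ be her gain from seeing both positions. If $t_v\ge\frac14$, then $\gamma=\frac12(t_v-\frac14)+\frac12(\frac34-t_v)=\frac14$. Otherwise one gap is cut into lengths $z,\frac12,\frac14$, and $\gamma=\frac14+\frac32z$.

By Lemma 1 and the union bound, the gains from the two positions separately sum to at least $\gamma$. Seeing only $1/4$ and seeing only $3/4$ are equally likely. Her expected gain is therefore at least $\gamma\,(\Pr[\text{only }1/4]+\Pr[\text{both}])$. ∎

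**Theorem 5.** *For commissioned items, a blind algorithm with the resource bounds of Theorem 4 has expected gain at least $(1/4-\epsilon)\Gamma^*_t$ for every $t$. It uses only the leanings $\pm1/2$. No lottery guarantees more than $\frac14+\frac3{4n}$ on all instances with $n$ users, even if every $t_v$ is known to lie in $[0,1/2]$.*

*Proof.* Draw a uniform user $v$, a world $g$ and a uniformly random subset $H'\subseteq H$. Let $R$ consist of the pairs $(u,i)$ such that $i\in H'$ and $u$ reaches $v$ by edges kept for $i$. Run Algorithm 1 with this distribution. Afterwards, place each item at $1/4$ or $3/4$ by an independent fair coin. Let $\Gamma$ be the expected gain.

For the analysis, identify $H'$ with the set of items placed at $1/4$. This set is independent of the algorithm's weights and assignment $A$. User $v$ sees position $1/4$ exactly when $A\cap R\ne\emptyset$. With $y=w(R)$, Lemmas 5 and 7(ii) give
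$$4\Gamma\ge n\,\mathbb E[(1+4z)(1-e^{-y})].\tag{3}$$

Let $O$ be the assignment of a solution attaining $\Gamma_t^*$, and let $o=\mathbf 1[O\cap R\ne\emptyset]$. If $O$ exposes $v$ to $d$ items in $g$, then $o=1$ with probability $1-2^{-d}$ over $H'$. Lemma 7(i) gives
$$\Gamma^*_t\le n\,\mathbb E\big[(\tfrac58+\tfrac32z)\,o\big].\tag{4}$$

These two bounds are linked by the pointwise inequality
$$(1+4z)(1-e^{-y})+e^{-y}(|O\cap R|-y)\ge(\tfrac58+\tfrac32z)\,o.\tag{5}$$
For $o=0$, it follows from $1-e^{-y}\ge ye^{-y}$. For $o=1$, the left side is at least
$$1-ye^{-y}+4z(1-e^{-y})\ge1-(1-4z)ye^{-y}\ge1-\tfrac38(1-4z)=\tfrac58+\tfrac32z,$$
where we used $ye^{-y}\le1/e<3/8$.

Combining (3)–(5) with Lemma 6 yields
$$\Gamma\ge\frac{\Gamma^*_t}4-\eta\Gamma-\frac{n\Lambda}{4\eta T}\ge\frac{\Gamma^*_t}4-\frac\epsilon2\Gamma^*_t-\frac{\epsilon\min(k,n)}{16}.$$
Giving one randomly placed item to $\min(k,n)$ users shows, by Lemma 7(ii), that $\Gamma^*_t\ge\min(k,n)/8$. The ratio follows.

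For the upper bound, take $n$ isolated users and $k=h=1$. Put the user least likely to be chosen at $0$, where she can gain $1/2$. Put the others at $1/2$, where each can gain at most $1/8$. The expected gain is at most $\frac18+\frac3{8n}$, while $\Gamma^*_t=\frac12$. ∎

The guarantee also holds for a fixed pool in which all items have the same propagation probabilities and each of the leanings $\pm1/2$ occurs at least $k$ times. An assignment uses at most $k$ items, so we can apply the theorem with $h=k$ and substitute distinct items from the pool.

## 6 Conclusions

Given the propagation probabilities, user leanings are not needed to reach the best polynomial-time worst-case ratio for diversity of exposure. With unlimited computation they do help, and we have given tight bounds for imprecise intervals, unreliable estimates and short questionnaires. These results are theoretical, and we have not evaluated the algorithms on data.

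The probabilities may themselves reveal leanings, and our guarantees do not cover a platform that must derive them from leanings it does not know. It also remains open whether randomized or interactive questionnaires can avoid the factor $\log n$ in Theorem 3.

## Appendix: Proof of Theorem 3(ii)

We build an instance with $L$ relevant item positions, at any of which a user in a common population might matter. A short questionnaire cannot resolve most of them. Auxiliary users then force the platform to choose between two groups that it cannot tell apart.

**Parameters.** Let $r=\lfloor1/(512\epsilon)\rfloor$, $B=\lfloor\frac14\log_2n\rfloor$ and $L=rB$. Thus $L=\Theta(\epsilon^{-1}\log n)$. Let $W$ be the power of two with $32L2^B\le W<64L2^B$.

A *level* is a pair $j=(d,a)$ with $1\le d\le B$ and $1\le a\le r$. Define
$$s_j=2^{-d-2}(1+a/r),\qquad n_j=W2^d,\qquad c_j=n_j\phi(s_j).$$
The positions $s_j$ are distinct and at most $1/4$, and $c_j\le W$. Any level $j'$ with $s_{j'}<s_j$ satisfies $s_j-s_{j'}\ge2^{-d-2}/r$. Hence an item at $s_j$ gives a user at $s_{j'}$ the gain
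$$2(s_j-s_{j'})(1-s_j)\ge\frac{3W}{8rn_j}.\tag{6}$$

**The instance.** The *population* consists of $L$ blocks of $W2^{B+1}$ users each. For every level $j$, partition each block into groups of size $n_j$, and match the groups within the block into *couples*. Level $j$ has $L2^{B-d}<4n_j$ couples.

Each level also has its own *hub* and its own $4n_j$ *key users*. Since $4n_j$ is a power of two, we may identify the key users with the vectors of a space over $\mathbb F_2$. Give each couple of the level a distinct nonzero linear form $\mu$, and let $K_\mu$ be the set of key users on which $\mu$ equals $1$. Then $|K_\mu|=2n_j$, and $|K_\mu\cap K_{\mu'}|=n_j$ for $\mu\ne\mu'$.

For each level-$j$ group $P$, whose couple has form $\mu$, create an item at $s_j$. It travels with probability one from hub $j$ to each user of $P\cup K_\mu$, and with probability zero on all other edges. Set $k=L$ and all $k_u=1$.

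The number of users is at most
$$7LW2^B<448r^2B^24^B\le\frac{448}{512^2}B^2n^{9/10}\le n,$$
since $B^2\le8n^{1/10}$. Add isolated users to reach $n$.

**Choosing indistinguishable groups.** Fix a questionnaire with $m\le L/8$ answers. Call a population user *ambiguous at $j$* if her answer at $s_j$ equals her answer at some lower level $s_{j'}<s_j$. Each user is unambiguous at no more than $m$ levels, because these levels have distinct answers.

Match levels to blocks uniformly at random, and choose for each level a uniformly random couple of that level in its block. This couple is uniform among all couples of the level, which partition the population into equal parts. The fractions of unambiguous users in the $L$ chosen couples therefore sum to at most $m$ in expectation.

Fix a choice for which the sum is at most $m$. Call a level *good* if its fraction is at most $1/4$. At least $L-4m\ge L/2$ levels are good. At a good level, each of the two chosen groups has at least $n_j/2$ ambiguous users. The chosen couples are disjoint, since they lie in different blocks.

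**The profile.** At each level $j$, an independent fair coin declares one of the two chosen groups *live*. Place the users as follows.

- Each ambiguous user of the live group is at a lower level that gives her the same answer as $s_j$.
- All other users of the chosen couple are at $s_j$.
- If $\mu$ is the chosen couple's form, the users of $K_\mu$ are at $0$, and the other key users of level $j$ are at $s_j$.

Everyone else is at $0$. The answers do not depend on the coins.

**Comparing the scores.** Define the *value* of a level-$j$ item as the total gain that it alone gives to the users it reaches from hub $j$, excluding the hub.

- The live group's item has value $2c_j+\gamma_j$, where $0\le\gamma_j\le c_j$. At a good level, (6) gives $\gamma_j\ge3W/(16r)$ for either outcome of the coin.
- The item of the other chosen group has value $2c_j$.
- Any other item of the level yields $c_j$ on the key users and, by Lemma 1, at most $c_j$ on its group. Its value is at most $2c_j$.

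The live items reach disjoint sets of users, so
$$\mathrm{OPT}_t\ge F_t(\emptyset)+\sum_j(2c_j+\gamma_j).$$
Gains are subadditive by (1), and each recommendation gives its seed a gain of at most $1/2$. Thus every assignment $A$ satisfies
$$F_t(A)\le F_t(\emptyset)+\frac L2+\sum_j\Big(2c_j+\gamma_j\mathbf 1[A\text{ gives hub }j\text{ its live item}]\Big).\tag{7}$$

The rule's output is independent of the coins and gives each hub at most one item. It therefore misses each live item with probability at least $1/2$. Averaging over the coins and using $W\ge32r$, we get
$$\mathbb E[\mathrm{OPT}_t-F_t(A)]\ge\frac L2\cdot\frac12\cdot\frac{3W}{16r}-\frac L2\ge\frac{LW}{32r}.$$

For every outcome of the coins, $F_t(\emptyset)\le4\sum_jc_j\le4LW$, so (7) gives $\mathrm{OPT}_t\le8LW$. Hence, for some profile, the expected relative loss is at least $1/(256r)\ge2\epsilon$. Ratio $1-\epsilon$ therefore requires $m>L/8=\Omega(\epsilon^{-1}\log n)$. ∎
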